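# Computational Thresholds for Fréchet Regression and Its Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction is used to lift the curse of dimensionality from regression with metric space-valued responses. Its standard estimators either restrict the predictor distribution or rely on high-dimensional smoothing or nonconvex optimization. We study when polynomial time suffices for every predictor distribution. The conditional law of the response belongs to a regular $a$-parameter family and depends on $p$ predictors through a smooth link of $d$ bounded linear indices. The family, the link and $d$ are fixed, and the degree of the polynomial may depend on them. We find two thresholds. If $a\ge d$, the regression can be estimated in polynomial time for an open dense set of links. If $a<d$, this is possible only for a meagre set of links, provided Regev's cryptosystem is secure. A well-identified index space can be recovered in polynomial time if the link is an embedding. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, only a meagre set of other links allows this. Under these two hardness assumptions, regression is therefore generically tractable exactly when $a\ge d$, and dimension reduction exactly when $a\ge 2d+1$. Between the thresholds there is an open set of links for which regression is tractable and dimension reduction is not.

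## 1 Introduction

Distributions, covariance matrices and directions now appear routinely as responses in regression studies. Petersen and Müller (2019) gave these problems a common form, Fréchet regression, in which the response $Y$ lies in a metric space and the predictor $X$ in $\mathbb R^p$. Its nonparametric version deteriorates quickly as $p$ grows. Sufficient dimension reduction (SDR) offers a remedy: find a $p\times d$ matrix $B$ such that $Y$ and $X$ are independent given $B^\top X$, and then regress on $B^\top X$. Ying and Yu (2022) developed inverse regression for this purpose. Zhang, Xue and Li (2021), building on Yin and Li (2011), carried the classical SDR estimators over by applying them to an ensemble of real-valued transforms $f(Y)$.

The transferred estimators inherit an old dilemma. Inverse regression (Li 1991; Cook and Weisberg 1991) is fast, but it requires $E(X\mid B^\top X)$ to be linear and may miss directions. Forward regression (Xia et al. 2002) avoids this condition but starts by smoothing in $\mathbb R^p$. The methods of Li and Dong (2009) and Ma and Zhu (2012) relax or remove the condition at the price of nonconvex computation. Yuan et al. (2024) reweight by the density of $X$. The sharp computational theory now available for multi-index models concerns Gaussian or spherically symmetric predictors (Damian, Lee and Bruna 2025; Latourelle-Vigeant and Misiakiewicz 2026).

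For general predictor distributions, efficient methods are known for monotone single-index models (Kalai and Sastry 2009; Kakade et al. 2011; Hu, Tian and Yang 2024). Agarwal et al. (2014) treated vector responses whose link is the gradient of a convex function, with an inverse in a known finite-dimensional space. For a general smooth link one can fit a polynomial in $X$. Its degree must grow as the error $\epsilon$ decreases, however, so the cost is not polynomial in $p$ and $1/\epsilon$.

In this paper we ask which links admit a method of polynomial cost for every predictor distribution. The answer depends on a quantity that is easy to overlook with scalar responses: the number $a$ of parameters through which the law of the response can vary. We assume that the response family is regular, the link is smooth and the index is bounded, and we distinguish two tasks.

- *Regression* is the estimation of the conditional means of the ensemble, which together determine the law of $Y$ given $X$.
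- *Reduction* is the estimation of the column space of $B$, on instances where the data identify it with a polynomial margin.

The results are as follows. "Generically" means for all smooth links outside a meagre set. The negative entry for regression assumes the security of Regev's cryptosystem, and those for reduction assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

| Response dimension | Regression | Reduction |
|---|---|---|
| $a<d$ | generically intractable | generically intractable |
| $d\le a\le 2d$ | generically tractable | tractable on one nonempty open set of links, intractable on another |
| $a\ge 2d+1$ | generically tractable | generically tractable |

A richer response thus makes the problem easier. In the middle range, reduction can be harder than the regression it was meant to simplify. The positive results use estimators that know neither the link nor the response family, apart from a few integer tuning parameters. The negative results hold even when both are known.

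The basic idea behind the positive results is to slice the fitted values of the ensemble. If the link has finite fibers, a rough value of the regression function places the index near one of finitely many points. We need not learn which one, because a single polynomial of bounded degree agrees with the regression function to high order at all of them. Refitting within slices then halves the error, whatever the distribution of $X$. The iteration is a form of level-set boosting (Kalai 2004; Globus-Harris et al. 2023), whose general guarantees assume a weak-learning condition. What is new here is a proof that a strong form of this condition holds for generic links, simultaneously for all predictor distributions, when $a\ge d$.

The lower bounds also have antecedents. Hardness of learning was derived from cryptography by Kearns and Valiant (1994), and from lattice problems by Klivans and Sherstov (2009) and Song, Zadik and Bruna (2021). NP-hardness caused by nonconvex constraints appears in Blum and Rivest (1992) and Bodirsky, Jonsson and von Oertzen (2012). Those results concern particular functions or semialgebraic constraints. We need hardness for generic smooth links and, for reduction, on statistically identified instances.

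Section 2 defines the two tasks and states the main theorem. Section 3 specializes it to three metric spaces. Section 4 constructs the estimators, and Section 5 gives their convergence rates. Section 6 presents the lower bounds, and Section 7 discusses the scope of the results. All proofs are in the Supplementary Material that follows.

## 2 Characterization of the Tractable Links

### 2.1 The model and its ensemble

Let $\Omega_Y$ be a separable metric space. Let $\{Q_z:z\in\Theta\}$ be a family of Borel probability measures on it, where $\Theta\subseteq\mathbb R^a$ is nonempty and open and $a\ge1$. The following is assumed throughout.

**Assumption 1** (regular family). The map $z\mapsto Q_z$ is injective and infinitely differentiable in the total variation norm. Its $a$ partial derivatives are linearly independent at every $z$.

Let $K=[0,1]^d$. A *link* is a map $g:K\to\Theta$ that extends smoothly to $\mathbb R^d$. Our model is

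$$
U=\alpha+B^\top X\in K\ \text{ almost surely},\qquad Y\mid X\sim Q_{g(U)}. \tag{1}
$$

An *instance* is a triple $(P_X,\alpha,B)$ with $U\in K$ almost surely. We write $\mathcal S$ for the column space of $B$ and $P_B$ for the orthogonal projection onto it.

A link is an *immersion* if $Dg(u)$ is injective for every $u$, and an *embedding* if it is an injective immersion. It is *irreducible* if no $v\ne0$ satisfies $Dg(u)v=0$ for all $u$.

The space $\mathcal S$ is always a dimension reduction subspace. Suppose that $g$ is irreducible and that $X$ has a positive density on an open set mapped by the index onto the interior of $K$. Then $\mathcal S$ is the Fréchet central subspace, since every $v$ orthogonal to a dimension reduction subspace satisfies $Dg(u)B^\top v=0$ for all $u$. For other predictor distributions we keep $\mathcal S$ as the target.

The set $\mathcal L$ of links carries the topology of uniform convergence of all derivatives. A subset is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, no nonempty open subset of $\mathcal L$ is meagre.

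We access the response through an ensemble $f_1,f_2,\ldots:\Omega_Y\to[0,1]$ of measurable functions whose expectations determine a probability measure. One choice is $f_l=\kappa(\cdot,y_l)$, with a continuous characteristic kernel $0\le\kappa\le1$ and a dense sequence $(y_l)$. Another, always available, consists of the indicators of finite intersections of sets from a countable base. Put

$$
F_r=(f_1,\ldots,f_r),\qquad \Phi_r(z)=\int F_r\,dQ_z .
$$

Then $E\{F_r(Y)\mid X\}=m(U)$, where $m=\Phi_r\circ g$. The next lemma shows that a finite ensemble retains the geometry of the link.

**Lemma 1.** For every compact $\Theta_0\subset\Theta$ there are $r_0$ and $c>0$ such that, for $r\ge r_0$ and $z,z'\in\Theta_0$, the derivative $D\Phi_r(z)$ is injective and $|\Phi_r(z)-\Phi_r(z')|\ge c|z-z'|$.

### 2.2 Two tasks

The space $\mathcal S$ cannot be estimated unless the data identify it. We quantify this as follows.

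**Definition 1.** Let $0<\lambda,\epsilon\le1$. An instance is *$(\lambda,\epsilon)$-identified* if the following hold.

- (I1) $\alpha\in K$ and $B^\top B\succeq\lambda I_d$.
- (I2) For all $b\perp\mathcal S$ and all measurable $h$,
$$E\big[\{b^\top X-h(U)\}^2\,1\{|X|^2\le p/\lambda\}\big]\ge\lambda|b|^2 .$$
- (I3) Every $U'=\alpha'+B'^\top X$ with
$$P(U'\notin K)+E\big[|g(U')-g(U)|^2\,1\{U'\in K\}\big]\le\lambda$$
satisfies $\|P_{B'}-P_B\|_F\le\epsilon$.

Condition (I1) is a normalization; its first part holds whenever $X$ is centered. Condition (I2) says that no linear predictor outside $\mathcal S$ is a function of the index. Condition (I3) says that a good fit determines the subspace, so that exhaustive least squares can find it. We use (I3) only to ensure that our lower bounds concern computation and not a lack of information.

The *regression task* for $F_r$ is to estimate $m(U_0)$ from a sample and an independent new predictor $X_0$, with mean squared error at most $\epsilon$, on every instance. The *reduction task* is to estimate $P_B$ within $\epsilon$ in Frobenius norm, with probability at least $2/3$, on every $(\lambda,\epsilon)$-identified instance.

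**Definition 2.** A problem has *size* at most $\nu\ge2$ if $p$, $1/\epsilon$ and (for reduction) $1/\lambda$ are at most $\nu$, and the coordinates of $X$ are rationals of at most $\nu$ bits. A task is *tractable with exponent $j$* for $g$ if, for every $\nu$, problems of size at most $\nu$ are solved by randomized Boolean circuits with at most $\nu^j$ gates. The input gates read digits of independent observations $X_i$ and $f_l(Y_i)$. The circuit may depend on everything except the instance.

We call reduction *tractable* if it is tractable with some exponent. We call regression *tractable* if this holds for every $r$. Circuits are allowed in order to strengthen the negative results. The positive results come from ordinary algorithms, and their error bounds hold for real-valued predictors.

### 2.3 The two thresholds

Assumption 2, stated in Section 6, is the security of the cryptosystem of Regev (2009).

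**Theorem 1.** Consider model (1) under Assumption 1.

1. If $a\ge d$, regression is tractable for an open dense set of links that contains all immersions.
2. If $a<d$ and Assumption 2 holds, the links for which regression is tractable form a meagre set.
3. Reduction is tractable for every embedding.
4. Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then reduction is intractable for every non-injective link with finite fibers. The links for which it is tractable consist of the embeddings and a meagre set, and their interior is exactly the set of embeddings.

In parts 1 and 3, each link has a neighborhood on which a single algorithm succeeds with a single polynomial bound.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Regression is generically tractable if and only if $a\ge d$. Reduction is generically tractable if and only if $a\ge2d+1$, and it is generically intractable if $a<d$. If $d\le a\le2d$, both tasks are tractable on a nonempty open set of links, and on another nonempty open set regression is tractable but reduction is not.

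## 3 Important Metric Spaces and their Thresholds

We illustrate Corollary 1, under its hardness assumptions, with the spaces considered by Zhang, Xue and Li (2021). Each family below is a Gaussian location family in suitable coordinates or a von Mises–Fisher family, and so satisfies Assumption 1. For comparison, a scalar response with Gaussian noise of fixed variance has $a=1$. Both tasks are then generically intractable as soon as $d\ge2$.

### 3.1 Wasserstein space

Let $Y=N(\mu_Y,\sigma_Y^2)$ be a random distribution with $(\mu_Y,\log\sigma_Y)\sim N(z,I_2)$. Here $a=2$, so regression is generically tractable for $d\le2$. For $d=1$, a link is a plane curve. Among curves with nonvanishing velocity, reduction is tractable exactly for those without self-intersections.

### 3.2 Symmetric positive definite matrices

Let $Y$ be a $q\times q$ positive definite matrix, and let $\log Y$ be Gaussian with mean $z$ and a fixed nonsingular covariance. Then $a=q(q+1)/2$, and $\exp z$ is the log-Euclidean Fréchet mean. For $3\times3$ matrices, regression is generically tractable for $d\le6$ and reduction for $d\le2$.

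### 3.3 The sphere

Let $Y$ have a von Mises–Fisher distribution on the $a$-dimensional sphere with fixed positive concentration. Let $z$ be the stereographic coordinate of its mean direction. A single index can be recovered in polynomial time for generic links on the three-dimensional sphere, but not on the two-dimensional sphere.

## 4 Fréchet Regression and Reduction by Slicing Fitted Values

### 4.1 Links of finite valence

We need a uniform version of the statement that a map has finite fibers.

**Definition 3.** A continuous map $m:K\to\mathbb R^r$ has *valence $(N,L)$* if, for every $z\in\mathbb R^r$, there are points $u_1,\ldots,u_N\in K$, not necessarily distinct, such that

$$
\prod_{i=1}^N|u-u_i|\le L\,|m(u)-z|\qquad\text{for all }u\in K. \tag{2}
$$

Every fiber of such a map has at most $N$ points. Up to doubling $L$, it suffices to check (2) for $z\in m(K)$, because a nearest point $z'\in m(K)$ to $z$ satisfies $|m(u)-z'|\le2|m(u)-z|$. Hence, by Lemma 1, finite valence passes from $g$ to $\Phi_r\circ g$ for large $r$.

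Let $\mathcal O$ be the set of links having a neighborhood whose members share a common valence $(N,L)$. It is open by definition.

**Proposition 1.** If $a\ge d$, then $\mathcal O$ is dense in $\mathcal L$ and contains every immersion.

Generic finiteness of fibers is classical in singularity theory (Tougeron 1972). We prove the uniform inequality (2) directly, using Kergin interpolation to handle nearby points. Gass and Stecconi (2024) use that device to study zeros of random fields.

### 4.2 The regression estimator

We state the estimator for a response $W$ in $\mathbb R^r\oplus\mathcal H$, where $\mathcal H$ is a separable Hilbert space. The basic case is $W=F_r(Y)$ and $\mathcal H=\{0\}$. The extra component lets us estimate other conditional means at the same time.

**Algorithm 1** (tuning integers $r,s,k\ge1$).

**Step 1.** Put $H=\lceil(n/p^k)^{1/(2s+r)}\rceil$ and partition $[0,1]^r$ into $H^r$ equal cubes, called slices. Put $T=\lceil\log_2n\rceil$. Form disjoint blocks of observations of sizes $n_t=\lfloor n/\{2(T-t+1)^2\}\rfloor$ for $t=1,\ldots,T$. Set $\hat\mu_0=0$.

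**Step 2.** Let $Z_{t-1}(x)$ be the projection onto $[0,1]^r$ of the first $r$ coordinates of $\hat\mu_{t-1}(x)$. Let $\varphi(x)$ list the features $1\{Z_{t-1}(x)\in\Delta\}\,x^\beta$, over all slices $\Delta$ and all monomials of degree $|\beta|\le k$.

**Step 3.** With sums over block $t$, put

$$
A=\varphi(x)\varphi(x)^\top+\sum_i\varphi(X_i)\varphi(X_i)^\top,
$$

$$
\hat\mu_t(x)=\{1-\varphi(x)^\top A^+\varphi(x)\}\sum_i\{\varphi(x)^\top A^+\varphi(X_i)\}\,W_i . \tag{3}
$$

**Step 4.** Perform Steps 2 and 3 for $t=1,\ldots,T$, and return $\hat\mu=\hat\mu_T$.

Here $A^+$ is the Moore–Penrose inverse. Formula (3) is the modification of least squares due to Forster and Warmuth (2002). Its risk bound needs no condition on the features.

### 4.3 The reduction estimator

If $m$ is an embedding, the linear predictors in $\mathcal S$ are smooth functions of $m(U)$, and by (I2) no others are. We therefore perform inverse regression of $X$ on the fitted values. This resembles the spline method of Fung et al. (2002), with fitted values in place of responses. We use the tensor-product cubic spline kernel

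$$
G(z,z')=\prod_{l=1}^r\Big\{1+z_lz_l'+\int_0^1(z_l-t)_+(z_l'-t)_+\,dt\Big\},
$$

and write $\tau_n=(p^k/n)^{2s/(2s+r)}$.

**Algorithm 2** (tuning integers $r,s,k$ and dimension $d$).

**Step 1.** Run Algorithm 1 on $n$ observations.

**Step 2.** Take $n$ further predictors $X_i$ as the rows of a matrix $\mathbf X$. Compute $Z_i=Z_T(X_i)$ and $\mathbf G=\{G(Z_i,Z_l)\}_{i,l}$.

**Step 3.** Form $\hat M=\tau_n\mathbf X^\top(\mathbf G+n\tau_nI)^{-1}\mathbf X$. Return the projection $\hat P$ onto the span of eigenvectors belonging to its $d$ smallest eigenvalues.

## 5 Convergence Rates of the Estimates

We write $\|f\|_{C^n}$ for the largest supremum norm of a partial derivative of order at most $n$.

**Theorem 2.** Suppose that $U=\alpha+B^\top X\in K$ almost surely, $E(|W|^2\mid X)\le L^2$, and $E(W\mid X)=\mu(U)$ with $\|\mu\|_{C^{Ns+1}}\le L$. Suppose that the first $r$ coordinates of $\mu$ form a map $m:K\to[0,1]^r$ of valence $(N,L)$. There is $k_0=k_0(d,r,s,N,L)$ such that, for $k\ge k_0$ and $n\ge\max(2,p^k)$,

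$$
E|\hat\mu(X_0)-\mu(U_0)|^2\le C\tau_n .
$$

The constant $C$ depends only on $d,r,s,N,L$ and $k$.

No density, moment or linearity condition is placed on $X$, and there is no bound on $B$. For a link in $\mathcal O$, the exponent $2s/(2s+r)$ can be brought arbitrarily close to one at the price of a larger $k$.

**Remark 1.** Suppose $\Omega_Y$ is isometric to a closed convex subset of $\mathcal H$. This covers the Wasserstein space on the line and the log-Euclidean metric. The conditional Fréchet mean is then $E(Y\mid X)$. If $W=(F_r(Y),Y)$ meets the hypotheses of Theorem 2, projecting the second component of $\hat\mu$ onto $\Omega_Y$ estimates this mean with expected squared distance at most $C\tau_n$.

**Theorem 3.** In the setting of Theorem 2, suppose there is $\Psi:[0,1]^r\to\mathbb R^d$ with $\Psi\circ m=\mathrm{id}$ and $\|\Psi\|_{C^{2r}}\le L$. Suppose (I1) and (I2) hold and $n\ge Cp\lambda^{-2}\log n$. Then, for $0<\delta<1$, with probability at least $1-\delta-1/n$,

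$$
\|\hat P-P_B\|_F^2\le\frac{C\tau_n}{\delta^2\lambda^2}.
$$

Again $C$ depends only on $d,r,s,N,L$ and $k$.

## 6 Computational Lower Bounds

### 6.1 Regression

We use the following properties of the public-key system of Regev (2009, Section 5). For security parameter $N$, the modulus is $q\le2N^2$ and the secret key is $\mathbf s\in\{0,\ldots,q-1\}^N$. Anyone holding the public key can encrypt a bit in polynomial time as $(\mathbf a,b)\in\{0,\ldots,q-1\}^{N+1}$. The bit equals $\chi(b-\mathbf a^\top\mathbf s)$ for a known function $\chi:\mathbb Z\to\{0,1\}$, except with probability $N^{-\omega(1)}$ over the keys and the encryption.

**Assumption 2.** No family of polynomial-size circuits, given the public key and an encryption of a random bit, finds the bit with probability at least $3/4$ for all large $N$.

This follows from the usual hardness assumption for learning with errors against polynomial-size circuits.

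**Theorem 4.** If $a<d$ and Assumption 2 holds, regression is tractable only for a meagre set of links.

When $a<d$, some fiber of the link contains a curve. After a small perturbation the curve is polynomial, so polynomial features of a ciphertext can keep the index on it. A second small perturbation writes the decryption rule along the curve.

### 6.2 Reduction

For reduction, the obstacle is a finite ambiguity in the index.

**Definition 4.** An irreducible link $g$ is *folded* if there are maps $\pi_l(w)=b_l+t_lw$, with $b_l\in\mathbb R^d$, $t_l\in\mathbb R$ and $\pi_1=\mathrm{id}$, and values $z_1,\ldots,z_J$, such that

$$
\mathcal W=\{w:\ \pi_l(w)\in K\text{ and }g(\pi_l(w))=z_l\text{ for }l=1,\ldots,J\}
$$

is finite and has at least two points. If $J>1$, we also require the $b_l$, the $t_l$ and the points of $\mathcal W$ to be rational.

**Proposition 2.** Every non-injective link with finite fibers is folded. Every link that is not an embedding is a limit of folded links.

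Let $\mathcal E_j$ be the set of links for which reduction is tractable with exponent $j$.

**Theorem 5.** If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no folded link lies in the closure of any $\mathcal E_j$.

The proof uses only the constant accuracy $\epsilon=1/5$, with an inverse polynomial margin $\lambda$.

## 7 Discussion

An ensemble is usually seen as a way to return from random objects to scalar responses. Theorem 1 shows the benefit of using its members jointly. Their conditional means can locate the index up to finitely many possibilities when $a\ge d$, which suffices for regression. For generic links they locate it uniquely when $a\ge2d+1$, which suffices for reduction. Under the stated hardness assumptions, neither threshold can be lowered.

The results have a definite scope. The index is bounded, and $d$ is fixed. The degree $k$ depends on the link and may be large, so the algorithms establish tractability and are not claimed to be practical or minimax optimal. Genericity is topological, and a meagre set can contain useful models. For example, a polynomial link with additive noise can be fitted directly for any $a$. Finally, the lower bounds use specially constructed discrete predictors. They do not rule out efficient methods for restricted classes of predictor distributions.

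## Supplementary Material

Constants $c,C>0$ may change from line to line.

### S.1 Preliminary lemmas

**Proof of Lemma 1.** For $z\in\Theta_0$ and a unit vector $v$, the derivative $\partial_vQ_z$ is a nonzero signed measure of total mass zero. It is thus a multiple of the difference of two distinct probability measures, so $\int f_l\,d(\partial_vQ_z)\ne0$ for some $l$. This condition is open in $(z,v)$. By compactness, $D\Phi_r$ is injective on $\Theta_0$ for some $r$.

Taylor's theorem now gives $c_1>0$ such that $|\Phi_r(z)-\Phi_r(z')|\ge c_1|z-z'|$ for $z,z'\in\Theta_0$ with $|z-z'|<c_1$. The remaining pairs form a compact set, and each is separated by some $f_l$. A second compactness argument finishes the proof. Both properties persist as $r$ increases. ∎

The next result is due to Kergin (1980). The bounds follow from the integral formulas of Micchelli (1980).

**Lemma S1.** For any $v_1,\ldots,v_n\in K$, repetitions allowed, there is a linear map $\mathcal K$ from $C^n(K)$ to the polynomials of degree less than $n$ such that the coefficients of $\mathcal Kf$ are bounded by $C\|f\|_{C^n}$ and

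$$
|f(u)-\mathcal Kf(u)|\le C\|f\|_{C^n}\prod_{i=1}^n|u-v_i|,\qquad u\in K .
$$

The constant depends only on $n$ and $d$.

Explicitly, let $\int_{[w_0,\ldots,w_i]}$ denote the integral of a function of $\sum_l t_lw_l$ over the standard simplex of volume $1/i!$. Then

$$
\mathcal Kf(u)=\sum_{i=0}^{n-1}\int_{[v_1,\ldots,v_{i+1}]}D^if(\cdot)(u-v_1,\ldots,u-v_i),
$$

and the remainder is $\int_{[v_1,\ldots,v_n,u]}D^nf(\cdot)(u-v_1,\ldots,u-v_n)$. These formulas apply equally to Hilbert-valued $f$.

The following bound is essentially that of Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2022). We include the proof to cover Hilbert-valued responses.

**Lemma S2.** Let $\varphi$ be a fixed measurable map into $\mathbb R^D$. Suppose $E(|W|^2\mid X)\le L^2$, and write $\theta(X)=E(W\mid X)$. The estimator $\hat\theta$ given by (3) from $n\ge0$ observations satisfies

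$$
E|\hat\theta(X_0)-\theta(X_0)|^2\le\inf_qE|q(X)-\theta(X)|^2+\frac{4L^2D}{n+1},
$$

where $q$ ranges over linear combinations of the features with vector coefficients.

**Proof.** Fit least squares to all the observations $0,\ldots,n$. Let $e_i$ be the residuals and $h_i\in[0,1]$ the leverages, so that $\sum_ih_i\le D$. Formula (3) gives $\hat\theta(X_0)=(1-h_0)\{(1-h_0)W_0-e_0\}$. Hence

$$
W_0-\hat\theta(X_0)=(1-h_0)e_0+h_0(2-h_0)W_0 .
$$

By convexity, its squared norm is at most $|e_0|^2+4h_0|W_0|^2$. Exchangeability and the optimality of least squares give $E|e_0|^2\le E|W-q(X)|^2$ for every $q$. Since $h_0$ depends only on the predictors, $E(h_0|W_0|^2)\le L^2D/(n+1)$. Subtract $E|W-\theta(X)|^2$ from both sides. ∎

### S.2 Proof of Proposition 1

*Immersions.* Let $g_0$ be an immersion. Cover $K$ by $N$ closed subcubes on each of which $|g_0(u)-g_0(v)|\ge2c|u-v|$. Every $g$ close to $g_0$ in $C^1$ satisfies the same inequality with constant $c$. Given $z$, let $u_i$ minimize $|g-z|$ on the $i$th subcube. For $u$ in that subcube, $c|u-u_i|\le2|g(u)-z|$. The other factors in (2) are at most $\sqrt d$. Thus $g_0\in\mathcal O$.

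*A dense class.* Polynomials are dense in $C^\infty(K)$. Since $a\ge d$, the links whose first $d$ coordinates have the form

$$
g_{0i}(u)=\delta u_i^D+P_i(u),\qquad \delta\ne0,\quad D\ge2,\quad \deg P_i<D, \tag{4}
$$

are dense in $\mathcal L$. We show that each of them is in $\mathcal O$.

Put $N=D^d$. Let $\mathcal R$ be the $N$-dimensional span of the monomials with all exponents below $D$. Restrict attention to $|z|\le\sup|g_0|+1$. A monomial divisible by $u_i^D$ is a multiple of $g_{0i}-z_i$ plus terms of lower total degree. By induction on the degree, every polynomial $h$ of degree at most $N$ can be written as

$$
h=\varrho+\sum_{i=1}^dh_i\,(g_{0i}-z_i),\qquad \varrho\in\mathcal R,\quad\|h_i\|_{C^{N+1}}\le C\|h\|_{C^{N+1}}, \tag{5}
$$

where $C$ does not depend on $z$.

*An inequality for $N+1$ points.* We claim that there is $c\in(0,1)$ such that, if $\|g-g_0\|_{C^{N+1}}\le c$, then all distinct $v_0,\ldots,v_N\in K$ satisfy

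$$
\max_i\frac{|g(v_i)-z|}{\prod_{l\ne i}|v_i-v_l|}\ge c. \tag{6}
$$

Suppose (6) fails. On the $(N+1)$-dimensional space $V$ of real functions on these points, define

$$
\|y\|_V=\inf\{\|f\|_{C^{N+1}}:f(v_i)=y_i\text{ for all }i\}.
$$

This norm satisfies $\|yy'\|_V\le C\|y\|_V\|y'\|_V$. Here and below, $C$ does not depend on the points, on $z$ or on $c$.

The polynomial $\prod_{l\ne i}(u-v_l)^\top(v_i-v_l)/|v_i-v_l|^2$ equals one at $v_i$ and vanishes at the other points. Its $C^{N+1}$ norm is at most $C/\prod_{l\ne i}|v_i-v_l|$. The failure of (6) therefore gives $\|g_i-z_i\|_V\le Cc$ for each coordinate, and so $\|g_{0i}-z_i\|_V\le Cc$.

By Lemma S1, every $y\in V$ is the restriction of a polynomial $h$ of degree at most $N$ with $\|h\|_{C^{N+1}}\le C\|y\|_V$. By (5), $y$ lies within $Cc\|y\|_V$ of the restriction of $\mathcal R$. That restriction is a proper subspace of $V$, so some $y\ne0$ has distance exactly $\|y\|_V$ from it. This is a contradiction when $Cc<1$, and (6) follows.

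*Choice of the nodes.* Fix $z\in g(K)$ and $\eta>0$, and put $w(u)=|g(u)-z|+\eta$. For a finite tuple $\mathbf v$ of points of $K$, let

$$
\Pi(\mathbf v)=\frac{\prod_{i<l}|v_i-v_l|}{\prod_iw(v_i)} .
$$

Choose $(u_1,\ldots,u_N)$ maximizing $\Pi$ over $K^N$. These points are distinct. For any other $u\in K$, let $\mathbf v=(u,u_1,\ldots,u_N)$. Deleting $v_i$ from $\mathbf v$ multiplies $\Pi$ by $w(v_i)/\prod_{l\ne i}|v_i-v_l|$. By the choice of the nodes, this factor is largest when $u$ is deleted. Hence (6) gives

$$
|g(u)-z|+\eta\ge c\prod_i|u-u_i|\qquad\text{for all }u\in K .
$$

Let $\eta\to0$ along a subsequence on which the nodes converge. This proves (2) for $z\in g(K)$. Thus every $g$ in the neighborhood has valence $(N,2/c)$. ∎

### S.3 Proof of Theorem 2

The Bernstein polynomial $P$ of $\mu$, of degree $k'$ in each variable, satisfies

$$\|\mu-P\|_{C^{Ns}}\le Ck'^{-1/2}\|\mu\|_{C^{Ns+1}}.$$

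For a slice $\Delta$ with center $z_\Delta$, take the nodes in (2) for $z=z_\Delta$ and repeat each of them $s$ times. Let $\mathcal K$ be the corresponding operator from Lemma S1, and set $q_\Delta=P+\mathcal K(\mu-P)$. Then

$$
|q_\Delta(u)-\mu(u)|\le Ck'^{-1/2}|m(u)-z_\Delta|^s\qquad\text{for all }u\in K .
$$

For $z\in\Delta$ we have $|z-z_\Delta|\le\sqrt r/H$ and $|m(u)-z|\le\sqrt r$. Consequently

$$
|m(u)-z_\Delta|^{2s}\le(4r)^s\{|m(u)-z|^2+H^{-2s}\}.
$$

Choose $k'$ large enough, depending only on $d,r,s,N,L$, that

$$
|q_\Delta(u)-\mu(u)|^2\le\tfrac12|m(u)-z|^2+H^{-2s}\qquad(u\in K,\ z\in\Delta). \tag{7}
$$

Put $k_0=\max(dk',Ns)$, which bounds the degree of every $q_\Delta$. Inequality (7) holds for all $u$, so it also covers observations placed in the wrong slice.

Condition on the blocks before block $t$. The function

$$
x\mapsto\sum_\Delta1\{Z_{t-1}(x)\in\Delta\}\,q_\Delta(\alpha+B^\top x)
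$$

lies in the span of the features of round $t$, of which there are at most $H^r(p+1)^k$. Also $|Z_{t-1}(X)-m(U)|\le|\hat\mu_{t-1}(X)-\mu(U)|$. Let $e_t=E|\hat\mu_t(X_0)-\mu(U_0)|^2$. Lemma S2 and (7) give

$$
e_t\le\tfrac12e_{t-1}+H^{-2s}+\frac{4L^2H^r(p+1)^k}{n_t+1}.
$$

We have $e_0\le L^2$, $2^{-T}\le1/n$ and $n_t+1\ge n/\{2(T-t+1)^2\}$. Since $\sum_i2^{-i}i^2<\infty$, iteration yields

$$
e_T\le L^2/n+2H^{-2s}+CH^rp^k/n\le C\tau_n .\qquad∎
$$

### S.4 Proof of Theorem 3

Let $\mathcal G$ be the reproducing kernel Hilbert space of $G$. Its feature map is a tensor product of the bounded Lipschitz maps $t\mapsto(1,t,(t-\cdot)_+)$. Its squared norm is a sum of squared $L^2$ norms, on faces of the cube, of derivatives of order at most two in each variable. Hence

$$
\sup|h|+\mathrm{Lip}(h)\le C\|h\|_{\mathcal G},\qquad\|h\|_{\mathcal G}\le C\|h\|_{C^{2r}} . \tag{8}
$$

Write $\tau=\tau_n$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm on the second sample. The ridge regression formula gives

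$$
b^\top\hat Mb=\min_{h\in\mathcal G}\big\{\|b^\top X-h(Z)\|_n^2+\tau\|h\|_{\mathcal G}^2\big\}.
$$

By Theorem 2 and Markov's inequality, with probability at least $1-\delta$,

$$
\|Z-m(U)\|_n^2\le C\tau/\delta . \tag{9}
$$

We work on this event.

*Directions in $\mathcal S$.* If $b=Bv$, then $|v|^2\le|b|^2/\lambda$. Moreover $b^\top X=h(m(U))$ for $h=v^\top(\Psi-\alpha)$, and $\|h\|_{\mathcal G}\le C|v|$. By (8) and (9),

$$
b^\top\hat Mb\le C\tau|b|^2/(\delta\lambda)\qquad(b\in\mathcal S). \tag{10}
$$

*Directions orthogonal to $\mathcal S$.* On $\mathcal S^\perp\times\mathcal G$ define the random linear functional

$$
\xi(b,h)=\{b^\top X-h(m(U))\}\,1\{|X|^2\le p/\lambda\}
$$

and the Hilbert norm $\|(b,h)\|_*^2=E\xi(b,h)^2+\tau\|h\|_{\mathcal G}^2$. By (I2), $\|(b,h)\|_*^2\ge\lambda|b|^2+\tau\|h\|_{\mathcal G}^2$. In this Hilbert space, $\|E\,\xi\otimes\xi\|\le1$ and $\|\xi\|_*^2\le R^2$, where $R^2=p/\lambda^2+C/\tau$.

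We use Lemma 1 of Oliveira (2010) and the remarks following it. For independent copies of such a vector in a separable Hilbert space, with probability at least $1-1/n$,

$$
\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-E\,\xi\otimes\xi\Big\|\le R\sqrt{\frac{72\log n+48\log2}{n}},
$$

provided the right side is at most one. Since $1/(n\tau)\le n^{-r/(2s+r)}$, our condition on $n$, with $C$ large, makes the right side at most $1/2$. On this event, for all $b\perp\mathcal S$ and $h\in\mathcal G$,

$$
\|b^\top X-h(m(U))\|_n^2+\tau\|h\|_{\mathcal G}^2\ge\tfrac12\|(b,h)\|_*^2\ge\tfrac12\lambda|b|^2 .
$$

By (8) and (9), the left side is at most $(C/\delta)\{\|b^\top X-h(Z)\|_n^2+\tau\|h\|_{\mathcal G}^2\}$. Therefore

$$
b^\top\hat Mb\ge c\delta\lambda|b|^2\qquad(b\perp\mathcal S). \tag{11}
$$

*Conclusion.* By (10) and the Courant–Fischer theorem, every unit vector $b$ in the range of $\hat P$ satisfies $b^\top\hat Mb\le C\tau/(\delta\lambda)$. Put $b_\perp=b-P_Bb$. The triangle inequality for the seminorm defined by $\hat M$, together with (10) and (11), gives

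$$
c\delta\lambda|b_\perp|^2\le b_\perp^\top\hat Mb_\perp\le4C\tau/(\delta\lambda).
$$

Finally, $\|\hat P-P_B\|_F^2$ is twice the sum of $|b_\perp|^2$ over an orthonormal basis of the range of $\hat P$. ∎

### S.5 Proof of Theorem 4

Fix a compact $\Theta_0\subset\Theta$, and take $r$ and $c$ from Lemma 1. Let $\mathcal L_0$ be the open set of links with values in the interior of $\Theta_0$. Countably many such sets cover $\mathcal L$. Let $\mathcal D_j$ be the set of links for which regression for $F_r$ is tractable with exponent $j$. It suffices to show that $\mathcal D_j$ is not dense in any nonempty open $\mathcal V\subseteq\mathcal L_0$. Suppose that it is.

*A polynomial curve in a fiber.* Take $g_0\in\mathcal V$ and an interior point at which $Dg_0$ has maximal rank. This rank is at most $a<d$. By the constant rank theorem, $g_0$ has a constant value $z_0$ on a smooth arc in the interior of $K$. After permuting coordinates, write the arc as $(t,\gamma(t))$ for $|t-t_0|\le2\rho$.

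Let $\omega$ be a smooth function with compact support in $\operatorname{int}K\cap\{|u_1-t_0|<2\rho\}$, equal to one near the part of the arc with $|t-t_0|\le\rho$. For a polynomial map $\tilde\gamma$ sufficiently close to $\gamma$ in $C^\infty$, the link

$$
g_1(u)=g_0\big(u+\omega(u)\,(0,\gamma(u_1)-\tilde\gamma(u_1))\big)
$$

belongs to $\mathcal V$. It equals $z_0$ on the curve $(t,\tilde\gamma(t))$, $|t-t_0|\le\rho$, which lies in $K$. Let $D=\max(1,\deg\tilde\gamma)$. Choose $J$ so that $\mathcal V$ contains all links in some $C^J$ ball about $g_1$.

*Writing the decryption rule.* Put $M=6N^5$, so that $|b-\mathbf a^\top\mathbf s|\le M$, and put $\delta=M^{-J-1}$. Fix a unit vector $e\in\mathbb R^a$ and a smooth function $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. Define

$$
g^{(N)}(u)=g_1(u)+\delta e\sum_{i=-M}^M\chi(i)\,\psi\{M(u_1-t_0)/\rho-i\}.
$$

The added term has $C^J$ norm $O(1/M)$, so $g^{(N)}\in\mathcal V$ for all large $N$. Choose $g'\in\mathcal D_j\cap\mathcal V$ with $\sup|g'-g^{(N)}|\le2^{-N}$.

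*The attack.* Given a public key, let $X$ list the monomials of degree at most $D$ in an encryption $(\mathbf a,b)$ of a random bit. Put

$$
t=t_0+\rho(b-\mathbf a^\top\mathbf s)/M,\qquad U=(t,\tilde\gamma(t)).
$$

Then $U\in K$ is an affine function of $X$, and $g^{(N)}(U)=z_0+\delta\chi(b-\mathbf a^\top\mathbf s)e$. With $\epsilon=(c\delta)^2/200$, this is a regression problem of size polynomial in $N$.

To simulate an observation, encrypt a random bit $\sigma$ and draw the response from $Q_{z_0+\delta\sigma e}$. The map $z\mapsto Q_z$ is Lipschitz on $\Theta_0$. Hence polynomially many simulated observations are, jointly with the keys, within total variation distance $o(1)$ of observations from model (1) with link $g'$.

Run the circuit for $g'$ with the challenge ciphertext as the new predictor. The points $\Phi_r(z_0)$ and $\Phi_r(z_0+\delta e)$ are at least $c\delta$ apart. By Markov's inequality, the output is within $c\delta/4+O(2^{-N})$ of the one that corresponds to the challenge bit, with probability at least $0.92-o(1)$. Comparing the output with rational approximations of the two points reveals the bit.

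The responses can be drawn in advance, two for each observation, independently of the keys. By averaging, we can fix the digits that the circuit reads, and its random bits, without lowering the success probability. This gives polynomial-size circuits for all large $N$ and contradicts Assumption 2. ∎

### S.6 Proof of Proposition 2

A link with finite fibers is irreducible. If it is not injective, take $J=1$ and let $\mathcal W$ be a fiber with at least two points. This proves the first assertion. Now let $g_0$ be a link that is not an embedding.

*The case $a\ge d$.* Either $g_0$ is not injective or its derivative has a kernel somewhere. In both cases there are pairs $u\ne v$ in $K$ with $|g_0(u)-g_0(v)|/|u-v|$ arbitrarily small. Adding a small linear map gives a nearby link taking equal values at some such pair. Approximate this link by one of the form (4), and add another small linear map to restore the equality. The result still has the form (4), so it has finite fibers by Section S.2. It is not injective, and hence it is folded.

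*The case $a<d$.* Irreducibility is an open condition. It is also dense: add $\delta|u|^2$ to the first coordinate, with $\delta$ small and chosen so that the Hessian of that coordinate is nonsingular at some interior point. We may therefore assume that $g_0$ and its small perturbations are irreducible.

Near an interior point of maximal rank, the pairs $v\ne v'$ with $g_0(v)=g_0(v')$ form a manifold of dimension at least $2d-a\ge d+1$. Consider the map $(v,v')\mapsto(v'-v)/|v'-v|$ from this manifold to the sphere of dimension $d-1$. By the constant rank theorem, one of its level sets contains a two-dimensional manifold. In that level set, the pairs with an endpoint in a given finite set lie on finitely many lines. We can thus choose $d+1$ pairs $(v_l,v_l')$ with parallel differences and all endpoints distinct.

Move the endpoints slightly to rational points, keeping the differences parallel. Restore the equalities $g_0(v_l)=g_0(v_l')$ by adding small multiples of fixed bump functions. Let $\pi_l(w)=b_l+t_lw$ be the map taking $(v_1,v_1')$ to $(v_l,v_l')$. These maps are rational, invertible and distinct, and $\pi_1=\mathrm{id}$. Put $z_l=g_0(v_l)$.

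Let $\mathcal W_0$ be the set of $w$ for which some $\pi_l(w)$ is an endpoint or two of the $\pi_l(w)$ coincide. It is a finite set of rational points. Let $\mathcal P$ be the space of real polynomials of degree at most $3d+2$ that vanish at all $2d+2$ endpoints. For $w\notin\mathcal W_0$, interpolation at $3d+3$ points shows that $h\mapsto(h(\pi_l(w)))_l$ maps $\mathcal P$ onto $\mathbb R^{d+1}$.

Extend the first coordinate $g_{01}$ smoothly to $\mathbb R^d$. The equations

$$
g_{01}(\pi_l(w))+h(\pi_l(w))=z_{l1},\qquad l=1,\ldots,d+1,
$$

define in $(\mathbb R^d\setminus\mathcal W_0)\times\mathcal P$ a manifold of dimension $\dim\mathcal P-1$, possibly empty. Its projection to $\mathcal P$ has measure zero. Choose a small $h$ outside this projection and add it to $g_{01}$. For the resulting link, $\{v_1,v_1'\}\subseteq\mathcal W\subseteq\mathcal W_0$. The link is therefore folded. ∎

### S.7 Proof of Theorem 5

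Let $g$ be folded. Choose a linear functional that is injective on $\mathcal W$. Let $u_0$ and $u_1$ be the points of $\mathcal W$ where it takes its smallest and second smallest values. Applying the functional shows that, for $w_1,w_2,w_3\in\mathcal W$,

$$
w_1+w_2+w_3=2u_0+u_1\ \Longrightarrow\ (w_1,w_2,w_3)\text{ is a permutation of }(u_1,u_0,u_0). \tag{12}
$$

Complete these points to affinely independent $u_0,\ldots,u_d\in K$, chosen rational if $J>1$.

*Step 1: tests for one clause.* A *configuration* is a tuple $(v_0,\ldots,v_d,w_1,w_2,w_3)\in K^{d+4}$. The three *standard* configurations have $v_i=u_i$ and $(w_1,w_2,w_3)$ a permutation of $(u_1,u_0,u_0)$.

A *test* is an affine combination $\sigma$ of the $d+4$ entries, with rational coefficients, whose values at the three standard configurations lie in $K$ and have a common image $z_\sigma$ under $g$. Each single entry is a test, because $g(u_0)=g(u_1)$. A configuration *passes $\sigma$ within $\eta$* if its value lies in $K$ and the image of that value is within $\eta$ of $z_\sigma$.

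We claim that a configuration passing all tests exactly is the image of a standard one under an invertible affine map.

Let $A$ be the affine map with $Au_i=v_i$. The tests that involve only the $v_i$ have values dense in $K$ at the standard configurations. Hence $A(K)\subseteq K$ and $g\circ A=g$. If $|\det A|<1$, a limit point $A_\infty$ of the iterates of $A$ is singular and satisfies $g\circ A_\infty=g$. This contradicts irreducibility. Comparing volumes now gives $|\det A|=1$ and $A(K)=K$. Applying $A^{-1}$ preserves the passing of tests, so we may assume $v_i=u_i$.

Each $\pi_l(w_i)$ is a rational affine combination of $u_0,\ldots,u_d$ and $w_i$, and this combination is a test. Therefore $w_i\in\mathcal W$. Next put $\bar v=(2v_0+v_1)/3$. For every rational $t$, the combination $\bar v+t\{(w_1+w_2+w_3)/3-\bar v\}$ is a test. Since $K$ is bounded, $w_1+w_2+w_3=2u_0+u_1$. The claim follows from (12).

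Call a configuration *good* if the $v_i$ are affinely independent and the following holds: the coordinate vectors of $w_1-v_0$, $w_2-v_0$, $w_3-v_0$ in the basis $(v_i-v_0)_{i\ge1}$ are at distance less than $1/15$ from the respective entries of some permutation of $(e_1,0,0)$. The good configurations form a relatively open subset of $K^{d+4}$. By the claim, it contains every configuration that passes all tests exactly.

By compactness, there are a finite set $\mathcal T$ of tests and $\eta\in(0,1)$ such that every configuration passing $\mathcal T$ within $\eta$ is good. We include the $d+4$ single entries in $\mathcal T$. Both $\mathcal T$ and $\eta$ depend only on $g$.

*Step 2: the hard problem.* A one-in-three formula is a list of triples of Boolean variables, with repetitions allowed. A solution makes each triple sum to one. Circuit satisfiability reduces to this problem with a bijection between solutions, as follows.

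- The triple $(o,o,x)$ forces $o=0$ and $x=1$.
- Given $o=0$, the triple $(x,\bar x,o)$ defines negation.
- The triples $(y,y_1,\bar x_1)$, $(y,y_2,\bar x_2)$, $(y_1,y_2,y_3)$ force $y=x_1\wedge x_2$ and determine $y_1,y_2,y_3$.

Valiant and Vazirani (1986) give a randomized polynomial-time reduction from satisfiability to instances with a unique solution. Consequently, polynomial-size circuits that solve every one-in-three formula having exactly one solution would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Step 3: the instance.* Take such a formula, with variables $1,\ldots,n_0$, each occurring in some triple, and solution $\beta\in\{0,1\}^{n_0}$. Fix a variable $i_0$ whose value we want, and put $p=d+n_0$. Choose uniformly one of the $M$ pairs consisting of a triple $(i_1,i_2,i_3)$ and a test $\sigma\in\mathcal T$. Set

$$
\xi=\sigma(0,e_1,\ldots,e_d,e_{d+i_1},e_{d+i_2},e_{d+i_3})\in\mathbb Q^p .
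$$

Let $U$ be the affine function of $\xi$ with $U(0)=u_0$, $U(e_i)=u_i$ for $i\le d$, and $U(e_{d+i})=u_{\beta_i}$. Every triple gives a standard configuration. Hence $U\in K$ and the response has law $Q_{z_\sigma}$, so observations can be generated without knowing $\beta$.

Let $\Lambda$ be diagonal, with entries one in positions $1,\ldots,d,d+i_0$ and $1/(100p)$ elsewhere. The predictor is $X=\Lambda^{-1}\xi$. The index space is $\mathcal S=\Lambda\mathcal S_0$, where

$$
\mathcal S_0=\{b:\ b_{d+i}=\beta_ib_1\text{ for all }i\}.
$$

The $(1,d+i_0)$ entry of $P_B$ is zero if $\beta_{i_0}=0$ and exceeds $0.49$ otherwise. An estimate of $P_B$ within $1/5$ therefore reveals $\beta_{i_0}$.

*Step 4: identification.* We show that the instance is $(\lambda,1/5)$-identified with $\lambda=c/(Mp)$, for every link $g'$ with $\sup|g'-g|\le\eta/4$. Here $c$ is a small constant depending on $g$.

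Condition (I1) holds because $\alpha=u_0$ and the first $d$ rows of $B$ are the linearly independent vectors $u_i-u_0$.

For (I2), note that $|X|\le Cp$, so the truncation has no effect. Let $b\perp\mathcal S$ and $b'=\Lambda^{-1}b$. The values $e_{d+i}$ and $\beta_ie_1$ of $\xi$ each have probability at least $1/M$, and they give the same $U$. Thus

$$
E\{b^\top X-h(U)\}^2\ge\frac{\max_i(b'_{d+i}-\beta_ib'_1)^2}{2M}\ge\frac{\operatorname{dist}(b',\mathcal S_0)^2}{2Mp}\ge\frac{|b|^2}{2Mp},
$$

where the last step uses $\|\Lambda\|\le1$.

For (I3), let $U'$ meet its hypothesis for $g'$. Since $\lambda<\eta^2/(4M)$, at every support point we have $U'\in K$ and $|g'(U')-g'(U)|\le\eta/2$. Hence $|g(U')-g(U)|\le\eta$, and every triple gives a good configuration.

View $U'$ as a function of $\xi$. Let $y_i\in\mathbb R^d$ be the coordinate vector of $U'(e_{d+i})-U'(0)$ in the basis $\{U'(e_l)-U'(0)\}_{l\le d}$. Rounding the $y_i$ to $0$ or $e_1$ solves the formula. By uniqueness, $|y_i-\beta_ie_1|<1/15$ for all $i$.

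The column space of $B'$ is that of the matrix obtained by stacking $I_d$ on the rows $y_i^\top$ and multiplying on the left by $\Lambda$. The same holds for $B$ with rows $\beta_ie_1^\top$. These two matrices differ by at most $2/15$ in Frobenius norm, and their singular values are at least one. Therefore $\|P_{B'}-P_B\|_F\le2\sqrt2/15<1/5$.

*Step 5: conclusion.* Suppose $g$ is in the closure of $\mathcal E_j$. The problem above has size polynomial in the length $\ell$ of the formula. For each large $\ell$, choose $g'\in\mathcal E_j$ with $\sup|g'-g|\le2^{-\ell}$. Polynomially many observations under $g$ and under $g'$ are within total variation distance $o(1)$. Run on simulated observations, the circuit for $g'$ thus finds $\beta_{i_0}$ with probability at least $2/3-o(1)$.

Repeat the run, take a majority vote, and do so for every $i_0$. With polynomially many repetitions, the probability of failing to find $\beta$ is below $2^{-\ell}$. The responses come from the finitely many laws $Q_{z_\sigma}$ and can be drawn before the formula is seen. By a union bound, one choice of these draws and of the random bits works for all uniquely solvable formulas of length $\ell$. Fixing it gives polynomial-size circuits, and Step 2 yields $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

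### S.8 Proofs of Theorem 1 and Corollary 1

*Part 1.* Let $g_0\in\mathcal O$, and apply Lemma 1 to a compact neighborhood of $g_0(K)$. For each $r\ge r_0$, the maps $m=\Phi_r\circ g$ with $g$ near $g_0$ meet the hypotheses of Theorem 2 with $s=1$ and common constants. Polynomially many observations therefore give error $\epsilon$. Smaller $r$ are handled by discarding coordinates. Proposition 1 shows that $\mathcal O$ is dense and contains the immersions.

To bound the cost in bits, replace each $f_l(Y_i)$ by a Bernoulli variable with that mean. This preserves conditional means. Such variables can be simulated, with exponentially small total variation error, from polynomially many digits. We project the final output onto $[0,1]^r$, so this error has a negligible effect on the risk. Algorithm 1 then consists of polynomially many rational matrix computations of polynomial size. Only slice labels pass from one round to the next, so bit lengths do not accumulate.

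*Part 2* is Theorem 4.

*Part 3.* An embedding $g_0$ lies in $\mathcal O$, and $m_0=\Phi_r\circ g_0$ is an embedding for large $r$. It extends to an embedding of a neighborhood of $K$. A tubular neighborhood and a cutoff give a smooth $\Psi_0$ on $\mathbb R^r$ with $\Psi_0\circ m_0=\mathrm{id}$ on $K$.

For $g$ near $g_0$, the map $\Psi_0\circ m-\mathrm{id}$ extends from $K$ to $\mathbb R^d$ with small $C^{2r}$ norm. Thus $\Psi_0\circ m$ extends to a diffeomorphism $\Xi$ close to the identity. The map $\Psi=\Xi^{-1}\circ\Psi_0$ is a left inverse of $m$ with uniformly bounded $C^{2r}$ norm. Theorem 3, with $\delta=1/6$, gives the required accuracy from polynomially many observations.

The kernel matrix is rational, and $\tau_n$ may be replaced by a rational within a factor of two. By (10) and (11), for a sufficiently large polynomial $n$ the gap after the $d$th smallest eigenvalue is at least $c\lambda$. The projection can therefore be approximated in polynomial time.

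*Part 4.* The first assertion follows from Proposition 2 and Theorem 5. The embeddings form an open set, so the set $\mathcal N$ of other links is closed. The closed set $\overline{\mathcal E_j}\cap\mathcal N$ contains no folded link, while every neighborhood of a point of $\mathcal N$ contains one. Hence $\overline{\mathcal E_j}\cap\mathcal N$ is nowhere dense, and the union over $j$ is meagre. For the same reason, no point of $\mathcal N$ is interior to $\bigcup_j\mathcal E_j$. ∎

**Proof of Corollary 1.** The assertion about regression follows from parts 1 and 2 and Baire's theorem. If $a\ge2d+1$, the embeddings are open and dense (Whitney 1936), and part 3 applies. If $a<d$, there are no embeddings, and part 4 applies.

Let $d\le a\le2d$. Affine embeddings into $\Theta$ exist, so the embeddings form a nonempty open set on which both tasks are tractable.

Next choose distinct interior points $u,v$ and a link with $g(u)=g(v)$ for which the images of $Dg(u)$ and $Dg(v)$ together span $\mathbb R^a$. The map $(u',v')\mapsto g(u')-g(v')$ is a submersion at $(u,v)$, so it keeps a zero near $(u,v)$ under small perturbations of $g$. This gives a nonempty open set of non-injective links. Its intersection with $\mathcal O$ is nonempty and open, and its members have finite fibers. On that intersection regression is tractable by part 1, and reduction is intractable by part 4. ∎

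## References

Agarwal, A., Kakade, S. M., Karampatziakis, N., Song, L. and Valiant, G. (2014). Least squares revisited: scalable approaches for multi-class prediction. *International Conference on Machine Learning*.

Blum, A. L. and Rivest, R. L. (1992). Training a 3-node neural network is NP-complete. *Neural Networks* 5, 117–127.

Bodirsky, M., Jonsson, P. and von Oertzen, T. (2012). Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8(4).

Cook, R. D. and Weisberg, S. (1991). Sliced inverse regression for dimension reduction: comment. *J. Amer. Statist. Assoc.* 86, 328–332.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 76–102.

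Fung, W. K., He, X., Liu, L. and Shi, P. (2002). Dimension reduction based on canonical correlation. *Statist. Sinica* 12, 1093–1113.

Gass, L. and Stecconi, M. (2024). The number of critical points of a Gaussian field: finiteness of moments. *Probab. Theory Related Fields* 190.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. *International Conference on Machine Learning*.

Hu, L., Tian, K. and Yang, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

Kakade, S. M., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *Advances in Neural Information Processing Systems*.

Kalai, A. (2004). Learning monotonic linear functions. *Conference on Learning Theory*.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *Conference on Learning Theory*.

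Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41, 67–95.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29, 278–293.

Klivans, A. R. and Sherstov, A. A. (2009). Cryptographic hardness for learning intersections of halfspaces. *J. Comput. System Sci.* 75, 2–12.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* 37, 1272–1298.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107, 168–179.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10, 485–497.

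Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2022). Distribution-free robust linear regression. *Math. Stat. Learn.* 4, 253–292.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 691–719.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, Article 34.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Advances in Neural Information Processing Systems*.

Tougeron, J.-C. (1972). *Idéaux de fonctions différentiables*. Springer.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 85–93.

Whitney, H. (1936). Differentiable manifolds. *Ann. of Math.* 37, 645–680.

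Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. Ser. B* 64, 363–410.

Yin, X. and Li, B. (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.* 39, 3392–3416.

Ying, C. and Yu, Z. (2022). Fréchet sufficient dimension reduction for random objects. *Biometrika* 109, 975–992.

Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2024). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

Zhang, Q., Xue, L. and Li, B. (2021). Dimension reduction for Fréchet regression. arXiv:2110.00467.
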